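# Sharp smoothed bounds for the distance to ill-posedness in linear vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear vector optimization problems with $l$ criteria, $N$ variables and $n$ constraints, whose right-hand sides and criteria carry Gaussian noise of size $\delta$. We work with normalized problems for which the origin is a Slater point with margin $1/R$ and the level sets of the criteria are bounded by $R$. The probability of being in this class and within distance $r$ of a point of Kuratowski discontinuity of the efficient maps is at most $r\delta^{-(l+1/2)}$, times a factor which for fixed $l$ is polynomial in $N$, $R$ and $\log n$. For $l\ge2$, the corresponding exponent for the distance to a problem whose efficient and weakly efficient sets differ is $l-1/2$. Both bounds are attained, up to logarithmic factors, with $N,n,R=O(\log(1/\delta))$.

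KEY WORDS Linear vector optimization, Kuratowski convergence, well-posedness, distance to ill-posedness, smoothed analysis.

## 1 Introduction

The continuity of the efficient maps has been studied since the work of Tanino and Sawaragi [1]. For linear vector semi-infinite problems, Todorov [2] proved that the weakly efficient map is generically Kuratowski continuous. Under additional hypotheses he obtained the same for the efficient map, together with the density of the problems in which the two sets coincide. Later stability and genericity theorems, such as [3,4], are also qualitative. They do not say how far a typical problem lies from the ill-posed ones, although this distance decides how accurately the data must be known. Our aim is to estimate it sharply.

Let $T=\{1,\dots,n\}$, $n\ge3$. A problem is a triple $\sigma=(B,b,P)$, where $B$ has rows $B_i\in\mathbb R^N$ $(i\in T)$, $b\in\mathbb R^n$, and $P$ has rows $p_1,\dots,p_l\in\mathbb R^N$. We minimize $Px$ over
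$$Z(\sigma)=\{x: Bx\le b\}.$$
We write $|\cdot|$ for the Euclidean norm and put $\|\sigma\|=\max_{i,j}\{|B_i|,|b_i|,|p_j|\}$.

**Definition 1.1** A point $x\in Z(\sigma)$ is *efficient* if no $x'\in Z(\sigma)$ satisfies $Px'\le Px$, $Px'\ne Px$. It is *weakly efficient* if no $x'\in Z(\sigma)$ is strictly better in every criterion. These points form the sets $F(\sigma)$ and $FW(\sigma)$.

**Definition 1.2** ([2,5]) The problem $\sigma$ is *well-posed* if $F(\sigma_k)\to F(\sigma)$ and $FW(\sigma_k)\to FW(\sigma)$ in the sense of Kuratowski whenever $\sigma_k\to\sigma$. It is *nice* if $F(\sigma)=FW(\sigma)$.

Let $\rho(\sigma)$ be the distance from $\sigma$ to the problems which are not well-posed, and $\nu(\sigma)$ the distance to those which are not nice. In both distances all the data, including $B$, may vary.

**Definition 1.3** For $R\ge1$, the class $\Theta_R$ consists of the problems with $\|\sigma\|\le2$ and all $b_i\ge1/R$ such that each level set $\{x\in Z(\sigma):\langle p_j,x\rangle\le1\}$ lies in the ball $|x|\le R$.

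Any problem with a Slater point, in which each criterion has a nonempty bounded set of minimizers, belongs to some $\Theta_R$ after a translation and a scaling. Its feasible set may be unbounded.

We use the smoothed model of Spielman and Teng [6]: independent Gaussian noise of standard deviation $\delta\le 1$ is added to arbitrary data. For fixed $l$ we prove
$$\Pr\{\sigma\in\Theta_R,\ \rho(\sigma)<r\}\le \mathrm{poly}(N,R,\log n)\; r\,\delta^{-(l+1/2)},$$
$$\Pr\{\sigma\in\Theta_R,\ \nu(\sigma)<r\}\le \mathrm{poly}(N,R,\log n)\; r\,\delta^{-(l-1/2)}\qquad(l\ge2).$$
Noise in $b$ and $P$ suffices, so $B$ may keep any structure it has. The dependence on $n$ is logarithmic, so the bounds remain polynomial for discretizations of semi-infinite problems on exponentially large grids. Neither exponent can be lowered, even if a factor polynomial in $n$ is allowed.

The closest earlier results concern one criterion. Renegar's condition number [7], which measures the distance to a change of feasibility, has a smoothed analysis in [8]. Cheung and Cucker [9] studied the distance to a change of the optimal basis for centred random data. Related quantities at the optimal vertex of a smoothed program are estimated in [10], and stability radii over a fixed 0/1 polytope in [11]. General tube estimates [12] involve the degree of the exceptional hypersurface, which here grows with the number of bases. Smoothed results for several criteria, such as [13], count the Pareto optima of discrete problems. We know of no earlier polynomial bound for $\rho$ or $\nu$ with several criteria, and the exponent $3/2$ for $l=1$ also seems to be new.

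We borrow three ideas. The fact that a typical optimal basis has large slacks and multipliers comes from analyses of the simplex method [14,15,16]. Our counting argument uses Minty's change of variables [17]. Our examples are built from reflection chains of the kind used in [18,14], in the form of the tent map approximation of a parabola [19].

Section 2 gives a deterministic condition for stability. Section 3 contains the upper bounds and Section 4 the examples.

## 2 Stability properties of the efficient sets

Let $\Delta=\{\lambda\in\mathbb R^l_+:\sum_j\lambda_j=1\}$, and let $A(x)$ be the set of constraints active at $x$. We call $(x,y,\lambda)$ an *optimal triple* if
$$x\in Z(\sigma),\quad y\ge0,\quad \operatorname{supp}y\subset A(x),\quad \lambda\in\Delta,\quad B^\top y+P^\top\lambda=0 .$$
By scalarization and linear programming duality [20], $x$ is weakly efficient iff it belongs to an optimal triple, and it is efficient if $\lambda>0$. Every optimal triple satisfies
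$$\langle\lambda,Px\rangle=-\langle y,b\rangle. \tag{1}$$

**Lemma 2.1** *Let $\sigma\in\Theta_R$.*

*(a) If $x\in Z(\sigma)$ and $|x|>R$, then $\langle p_j,x\rangle\ge|x|/R$ for all $j$. Every $x\in FW(\sigma)$ has $|x|\le R$.*

*(b) If $\|\sigma'-\sigma\|\le1/(8R^2)$, then $b_i'\ge1/(2R)$, the level sets of $\sigma'$ lie in the ball of radius $2R$, and its optimal triples satisfy $|x|\le2R$, $\|y\|_1\le12R^2$.*

Proof: (a) We have $\langle p_j,x\rangle>1$, and $x/\langle p_j,x\rangle$ lies in the $j$-th level set. The second assertion follows from (1).

(b) The bound on $b'$ is clear. Let $x$ lie in a level set of $\sigma'$ and put $\mu=1+(1+|x|)/(8R)$. Then $x/\mu$ lies in the corresponding level set of $\sigma$. Hence $|x|\le R\mu$, which gives $|x|\le2R$. By (1), the point of an optimal triple lies in a level set, and $\|y\|_1/(2R)\le3\cdot2R$. ⋄

**Definition 2.2** A problem is *nondegenerate* if each of its optimal triples satisfies
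$$|A(x)|\le N,\qquad |\operatorname{supp}y|+|\operatorname{supp}\lambda|>N.$$
Its *type* is the family $\{A(x):x\in FW(\sigma)\}$. We denote by $\rho_0(\sigma)$ the distance from $\sigma$ to the degenerate problems.

**Lemma 2.3** *Let $\sigma\in\Theta_R$ and $r\le\min\{\rho_0(\sigma),1/(8R^2)\}$. All problems $\sigma'$ with $\|\sigma'-\sigma\|<r$ are well-posed, have the same type, and satisfy*
$$x\in FW(\sigma'),\quad x'\in Z(\sigma'),\quad P'x'\le P'x\quad\Longrightarrow\quad x'=x. \tag{2}$$
*In particular they are nice.*

Proof: Take an optimal triple of $\sigma'$. The origin is a strictly positive combination of the vectors $B_i'$ $(y_i>0)$ and $p_j'$ $(\lambda_j>0)$. If they spanned a proper subspace, Carathéodory's theorem would give a vanishing convex combination of at most $N$ of them. It would involve a criterion, because these constraints are active and $b'>0$. This contradicts nondegeneracy. So the origin is interior to their convex hull. In (2) all these vectors have a nonpositive product with $x'-x$, whence $x'=x$.

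Let $\sigma_k\to\sigma'$. Optimal triples are uniformly bounded, so the upper limit of $FW(\sigma_k)$ lies in $FW(\sigma')$. Given $x\in FW(\sigma')$, the Slater condition provides $x_k\in Z(\sigma_k)$ with $x_k\to x$. The closed convex sets $\{z\in Z(\sigma_k):P_kz\le P_kx_k\}$ contain $x_k$. Their diameters tend to zero, since otherwise points at a fixed distance from $x_k$ would contradict (2) in the limit. For large $k$, minimizing the sum of the criteria on them gives efficient points tending to $x$. Thus $\sigma'$ is well-posed.

The rows active at a weakly efficient point are independent. Indeed, the smallest face containing the point is weakly efficient, hence bounded, and each of its vertices has exactly $N$ active constraints. Therefore a set $A$ belongs to the type iff some optimal triple has $\operatorname{supp}y\subset A\subset A(x)$. On our ball this condition is closed, because the triples are bounded. It is open by the independence of the active rows and the interiority proved above. The ball is connected, so the type is constant. ⋄

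A *basis* is an $N$-element set $I\subset T$ with $B_I$ invertible. It is *feasible* if $x_I=B_I^{-1}b_I\in Z(\sigma)$. We say that $\sigma$ is in *general position* if, for every basis $I$, no constraint outside $I$ holds with equality at $x_I$, and any $N$ of the vectors $B_i$ $(i\in I)$, $p_1,\dots,p_l$ are independent. For $J\subset T$ and $S\subset\{1,\dots,l\}$ put
$$K_{J,S}=\operatorname{cone}\{B_i:i\in J\}+\operatorname{conv}\{p_j:j\in S\}.$$

**Definition 2.4** A *candidate* is a triple $(I,J,S)$ with $I$ a basis, $J\subset I$ and $|J|+|S|=N+1$. It is a *cell* if $I$ is feasible and $0\in K_{J,S}$. A cell is *$\eta$-robust* if

(i) $b_i-\langle B_i,x_I\rangle>\eta(1+\|z_i\|_1)$ for all $i\notin I$, where $B_i=B_I^\top z_i$;

(ii) $K_{J,S}$ contains the open ball of radius $\eta$ about $0$.

By (i), if $\|\beta\|_\infty\le\eta$, then $B_I^{-1}(b+\beta)_I$ lies in $Z_\beta=\{x:Bx\le b+\beta\}$ and has active set exactly $I$.

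**Proposition 2.5** *Let $\sigma\in\Theta_R$ be in general position and $\eta\le1/(2R)$. If all cells are $\eta$-robust, then $\rho_0(\sigma)\ge\eta/(14R^2)$.*

Proof: For a feasible basis $I$ and $|e|<\eta$ consider the polytope
$$Q_I(e)=\{(y,\lambda)\in\mathbb R_+^I\times\Delta:\ B_I^\top y+P^\top\lambda=e\}.$$
It is given by $N+1$ equations. By general position, the supports of the vertices of $Q_I(0)$ are exactly the pairs $(J,S)$ for which $(I,J,S)$ is a cell. Also, by Lemma 2.1(a), every objective $P^\top\lambda-e$ is coercive on $Z(\sigma)$, so it has an optimal feasible basis.

*1. If $Q_I(0)\neq\emptyset$, the support of every point of $Q_I(e)$ contains a pair $(J,S)$ such that $(I,J,S)$ is a cell.*

It suffices to treat a vertex of $Q_I(e)$. Choose a linear function of which it is the unique minimizer. On $Q_I(0)$ this function has a nondegenerate optimal vertex, with support $(J,S)$ say. By (ii), the basic solution with this support is strictly positive for the right-hand side $e$. The reduced costs do not depend on $e$, so this solution is the chosen vertex.

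*2. If $Q_{I'}(e)\ne\emptyset$, then $Q_{I'}(0)\ne\emptyset$.*

Suppose not, take a counterexample with minimal $|e|$, and let $(y,\lambda)\in Q_{I'}(e)$. For $0<\theta<1$ the objective $P^\top\lambda-\theta e$ has an optimal basis $I$, and $Q_I(0)\neq\emptyset$ by minimality. Letting $\theta\to1$, we find such an $I$ which is optimal for $P^\top\lambda-e$. The vector $y$ is dual optimal for this objective, so $\operatorname{supp}y\subset I$. By step 1 there is a cell $(I,J,S)$ with $J\subset\operatorname{supp}y\subset I'$. Then $Q_{I'}(0)\ne\emptyset$, a contradiction.

*3. Every $\sigma'$ with $\|\sigma'-\sigma\|<\eta/(14R^2)$ is nondegenerate.*

Let $(x,y,\lambda)$ be an optimal triple of $\sigma'$, and put
$$e=B^\top y+P^\top\lambda,\qquad \beta=b'-b-(B'-B)x .$$
Lemma 2.1(b) gives $|e|<\eta$ and $\|\beta\|_\infty<\eta$. The point $x$ has the same slacks in $Z_\beta$ as in $Z(\sigma')$. It minimizes $P^\top\lambda-e$ on $Z_\beta$, with dual solution $y$.

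Let $I$ be optimal for this objective on $Z(\sigma)$. By step 2 it belongs to a cell. By (i) it is also optimal on $Z_\beta$, with active set $I$. Hence $\operatorname{supp}y\subset I$. By step 1, the support of $(y,\lambda)$ contains the pair $(J,S)$ of a cell, so it has more than $N$ elements.

The face of $Z(\sigma)$ on which $J$ is active is weakly efficient, hence a polytope. Each of its vertices $x_{I'}$ gives a cell $(I',J,S)$. Any linear function attains its minimum on this face at some $x_{I'}$. The same multipliers show that on the corresponding face of $Z_\beta$ it attains its minimum at $B_{I'}^{-1}(b+\beta)_{I'}$. The latter face is therefore the convex hull of these points, each of which has exactly $N$ active constraints. It contains $x$, so $|A(x)|\le N$. ⋄

## 3 Distance to ill-posedness of the perturbed problems

In this section $B$ is fixed. The entries of $b$ and $P$ are independent Gaussian variables with arbitrary means and standard deviation $\delta\le1$. Then $\sigma$ is almost surely in general position. We may assume $|B_i|\le2$, since otherwise $\sigma\notin\Theta_R$. From now on $C$ and $c$ denote positive constants depending only on $l$. Put
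$$\kappa=3\sqrt{lN\log n},\qquad h=\frac{\delta}{16RN\sqrt l\,\kappa}.$$
For a basis $I$, Gaussian concentration shows that $(b_I,P)$ is within $\kappa\delta$ of its mean with probability at least $1-n^{-N}$.

A *direction* is a pair $v=(g,e)$ of one of two kinds: either $g\in\{\pm1\}^n$ and $e=0$, or $g=0$ and $e$ is a signed coordinate vector of $\mathbb R^N$. Adding $tv_I$ to $(b,P)$ means adding $tg_i$ to $b_i$ for $i\in I$ only, and adding $te$ to every $p_j$.

For a candidate $\tau=(I,J,S)$ let $E_\tau$ be the set of all $(b,P)$ such that $\tau$ is a cell, $|x_I|\le R$, $1/R\le b_i\le2$ for all $i$, and $|p_j|\le2$ for all $j$. Every line parallel to $v_I$ meets $E_\tau$ in an interval.

**Lemma 3.1** *Let $\sigma\in\Theta_R$, $\eta\le1/(2R)$, and let $\tau$ be a cell. Then $(b,P)\in E_\tau$. If (i) fails, then $(b,P)+7RN\eta\,v_I\notin E_\tau$ for at least a quarter of the directions of the first kind. If (ii) fails, then $(b,P)+\sqrt N\eta\,v_I\notin E_\tau$ for some direction of the second kind.*

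Proof: The first assertion follows from Lemma 2.1(a). Suppose the slack $s$ of a constraint $i\notin I$ is at most $\eta(1+\|z_i\|_1)$. From $1/R\le b_i=s+\langle z_i,b_I\rangle$ we get $\|z_i\|_1\ge1/(5R)$. Hence $s\le6RN\eta\|z_i\|_\infty$. At least a quarter of the sign vectors satisfy $\langle z_i,g_I\rangle\ge\|z_i\|_\infty$, and for these the shifted basis violates constraint $i$.

If (ii) fails, the convex set $K_{J,S}$ omits $-\sqrt N\eta\,e$ for some signed coordinate vector $e$. ⋄

Fix a direction $v$ and put $E_\tau^*=E_\tau-[0,h]v_I$.

**Lemma 3.2** *For every $a>0$,*
$$\Pr\{(b,P)\in E_\tau,\ (b,P)+av_I\notin E_\tau\}\le\frac ah\left(2\Pr(E_\tau^*)+n^{-N}\right).$$

Proof: Condition on the component orthogonal to $v_I$. The coefficient of $v_I$ has a Gaussian density $\varphi$ with standard deviation $\delta'=\delta/|v_I|\ge2\kappa h$. The set $E_\tau$ becomes an interval $H$, and our event is a subset of $H$ of length at most $a$.

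Let $t\in H$. If $t$ is within $\kappa\delta'$ of the mean, then $\varphi\ge\varphi(t)/2$ on $[t-h,t]\subset H-[0,h]$. Otherwise $\varphi(t)\le e^{-\kappa^2/2}/\delta'\le n^{-N}/h$. In both cases
$$h\varphi(t)\le2\int_{H-[0,h]}\varphi+n^{-N}.$$
Integration gives the assertion. ⋄

Let $G_I$ be the set of all $(b,P)$ with $|p_j|\le3$ for which there are $t\in[0,h]$, $\lambda\in\Delta$, $x$ and $y$ such that, with $s=b+tg-Bx$,
$$B^\top y+P^\top\lambda+te=0,\qquad |x|\le R,\qquad\|y\|_1\le3R^2,$$
$$s_i=0,\ \ y_i\ge h\quad(i\in I),\qquad\qquad s_i\ge h,\ \ y_i=0\quad(i\notin I).$$

**Lemma 3.3** $\Pr(E_\tau^*)\le4\Pr(G_I)+n^{-N}$.

Proof: Let $\Lambda$ be the affine map which multiplies $b_I$ by $1-2Rh$ and subtracts $h\sum_{i\in I}B_i$ from every $p_j$. We claim that $\Lambda E_\tau^*\subset G_I$.

Suppose $(b,P)+tv_I\in E_\tau$, and let $(x,y,\lambda)$ be an optimal triple given by the cell. By (1), $\|y\|_1\le2R^2$. For $\Lambda(b,P)$ take
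$$x'=(1-2Rh)x,\qquad y'=y+h\mathbf 1_I,$$
with the same $\lambda$. Take $t'=(1-2Rh)t$ for a direction of the first kind and $t'=t$ for one of the second kind. The required equations and norm bounds hold. For $i\notin I$ the new slack is at least $2Rhb_i-h\ge h$. This proves the claim.

The map $\Lambda$ moves points of $E_\tau^*$ by at most $6Rh\sqrt N+2Nh\sqrt l\le\delta/(2\kappa)$. So wherever $(b_I,P)$ is within $\kappa\delta$ of its mean, it reduces the Gaussian density by a factor of at most $2$. Its determinant is $(1-2Rh)^N\ge1/2$. A change of variables finishes the proof. ⋄

The next lemma is the source of the half-integer exponent.

**Lemma 3.4** *Each $(b,P)$ belongs to at most $CR^{l+1}h^{-(l-1/2)}$ of the sets $G_I$.*

Proof: Choose $t,\lambda,x,y,s$ for each such $I$, and put $\psi=\langle g,y\rangle+\langle e,x\rangle$, so that $|\psi|\le3R^2$. For $I\ne I'$,
$$2h^2\le\langle y,s'\rangle+\langle y',s\rangle=-\langle y-y',s-s'\rangle=-\langle\lambda-\lambda',Px-Px'\rangle-(t-t')(\psi-\psi').$$
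Let $\pi$ be the orthogonal projection of $\mathbb R^l$ onto $\mathbf 1^\perp$, and put
$$w_I=\left(\pi(\lambda-Px),\ \ t/\sqrt h-\sqrt h\,\psi\right)\in\mathbf 1^\perp\times\mathbb R .$$
Since $\lambda-\lambda'\in\mathbf 1^\perp$, the inequality $|u-u'|^2\ge-4\langle u,u'\rangle$ gives $|w_I-w_{I'}|^2\ge8h^2$. Thus the $l$-dimensional balls of radius $h$ about the points $w_I$ are disjoint. They lie in a cylinder of radius $CR$ and height $CR^2\sqrt h$. Comparing volumes proves the lemma. ⋄

We can now prove the main theorem.

**Theorem 3.5** *Let $B$ be fixed, and let the entries of $b$ and $P$ be independent Gaussian variables with arbitrary means and standard deviation $\delta\le1$. Put $D=N^{5/2}\sqrt{\log n}/\delta$. For all $R\ge1$ and $r>0$,*
$$\Pr\{\sigma\in\Theta_R,\ \min\{\rho(\sigma),\rho_0(\sigma)\}<r\}\le CR^{2l+5}D^{\,l+1/2}\,r, \tag{3}$$
*and, if $l\ge2$,*
$$\Pr\{\sigma\in\Theta_R,\ \nu(\sigma)<r\}\le CR^{2l+3}D^{\,l-1/2}\,r. \tag{4}$$
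*Here $C$ depends only on $l$. The same bounds hold if $B$ is random and independent of $(b,P)$.*

Proof: We may assume $r\le1/(28R^3)$, since otherwise both bounds are trivial. Put $\eta=14R^2r$. By Lemma 2.3 and Proposition 2.5, on the event in (3) there is almost surely a cell which is not $\eta$-robust.

There are at most $n^N$ bases, each with $\binom{N+l}{l-1}\le CN^{l-1}$ candidates. For a fixed direction, Lemmas 3.2–3.4 give
$$\sum_\tau\Pr\{(b,P)\in E_\tau,\ (b,P)+av_I\notin E_\tau\}\le CN^{l-1}\frac ah\Big(1+\sum_I\Pr(G_I)\Big)\le\frac{CaN^{l-1}R^{l+1}}{h^{l+1/2}}.$$
We average this over the directions of the first kind with $a=7RN\eta$, and sum it over the $2N$ directions of the second kind with $a=\sqrt N\eta$. By Lemma 3.1, the probability in (3) is at most $C\eta R^{l+2}(N/h)^{l+1/2}$. Since $N/h=48\,lRD$, this proves (3).

For (4), let $\sigma^j$ be the problem obtained by deleting the $j$-th criterion. It belongs to $\Theta_R$ whenever $\sigma$ does. Suppose $\rho_0(\sigma^j)\ge r$ for all $j$, and take an optimal triple of a problem $\sigma'$ with $\|\sigma'-\sigma\|<r$. If $\lambda>0$, then $x$ is efficient. If $\lambda_j=0$, then $x$ is weakly efficient for $(\sigma')^j$, and (2) for that problem shows that $x$ is efficient for $\sigma'$. Hence $\nu(\sigma)\ge r$. Applying (3) to the $l$ problems $\sigma^j$ gives (4).

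The last assertion follows by conditioning on $B$. ⋄

**Corollary 3.6** *Let $\bar\sigma\in\Theta_R$, $\|\bar\sigma\|\le1$, $0<\gamma<1/2$, and*
$$\delta\left(\sqrt N+\sqrt{2\log((2n+l)/\gamma)}\right)\le\frac1{8R^2}.$$
*Add independent centred Gaussian noise of standard deviation $\delta$ to all entries of $\bar\sigma$. With probability at least $1-2\gamma$, all problems at distance less than $c\gamma R^{-2l-5}D^{-l-1/2}$ from the resulting problem $\sigma$ are nice, well-posed and of the same type.*

Proof: With probability at least $1-\gamma$ we have $\|\sigma-\bar\sigma\|\le1/(8R^2)$. Then $\sigma\in\Theta_{2R}$ by Lemma 2.1(b). Apply (3) and Lemma 2.3. ⋄

## 4 Sharpness of the exponents

Let $\delta$ be small and $L=\log(1/\delta)$. Choose an integer $m$ such that $\varepsilon=4^{-m}\in[\delta L^5,4\delta L^5)$. We construct a problem with about $\varepsilon^{-(l-1/2)}$ ill-posed neighbours on a segment of length $4\varepsilon$, and then show that the noise keeps them apart.

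A *chain* of length $q$ and slope $a$ has variables $w_0,\dots,w_q$ and constraints
$$\pm a\,w_{k-1}-w_k\le(a/2)^k\quad(1\le k\le q),\qquad \pm w_k\le2\quad(0\le k\le q).$$
The feasible set is the product of $l$ chains, with costs $c_k$ attached to the variables $w_k$, $k\ge1$:

- $l-1$ *long* chains, with $q=2m$, $a=1$, $c_k=2^{-k}/(4l)$;
- one *short* chain, with $q=m$, $a=1/2$, $c_k=\varepsilon$.

In both cases $(a/2)^q=\varepsilon$ and $ac_{k+1}=c_k/2$. Every criterion has the coefficients $c_k$. In addition, the variable $w_0$ of the $j$-th long chain has coefficient $-1$ in $p_j$ and $+1$ in $p_l$. All other coefficients vanish. Let $f$ be the coordinate vector of the variable $w_0$ of the short chain.

Move the origin to the point $w_k=k/q$, at which all slacks are at least $1/(2m)$. This gives a problem $\bar\sigma$ with $N,n\le CL$ and $\|\bar\sigma\|\le C$. Add independent centred Gaussian noise of standard deviation $\delta$ to all its entries, obtaining $\sigma$. Let $\sigma_\theta$ and $\bar\sigma_\theta$ arise by subtracting $\theta f$ from every criterion. Let $\Gamma$ be the event that all noise entries have absolute value at most $\delta L$. Then $\Pr(\Gamma)\ge1/2$.

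A *pattern* $\omega$ chooses a sign $\omega_k$ at each level $k\ge1$ of each chain. It thus selects a set $J$ of $N-l$ constraints. The number of patterns is
$$M=2^{2m(l-1)+m}=\varepsilon^{-(l-1/2)} .$$
In each chain put $u_q=1$ and $u_k=1+\omega_{k+1}u_{k+1}/2$. For random signs, $u_k$ is uniform on the odd multiples of $2^{k-q}$ in $(0,2)$. So $u_k<1/(4m)$ has probability at most $1/(4m)$. Call $\omega$ *admissible* if all $u_k\ge1/(4m)$. At least $2^{-l}M$ patterns are admissible.

**Lemma 4.1** *On $\Gamma$ the following hold for every admissible pattern $\omega$.*

*(a) The rows of $B_J$ are independent. There is $x^\omega\in Z(\sigma)$ with active set $J$ and all other slacks at least $\varepsilon$.*

*(b) The system $B_J^\top y+P^\top\lambda=tf$, $\sum_j\lambda_j=1$ has a unique solution $(y^\omega,\lambda^\omega,t^\omega)$. It satisfies $\lambda^\omega>0$ and $|t^\omega|\le3\varepsilon/2$, and the multiplier at level $k$ of each chain is at least $c_k/(8m)$.*

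*(c) The problem $\sigma_{t^\omega}$ is not well-posed.*

Proof: (a) First omit the noise. In each chain put $g_q=0$, $g_{k-1}=\omega_k(1+g_k)/2$ and $w_k=(a/2)^kg_k$. Then $|g_k|\le1-2^{k-q}$, and the selected constraints are active. The other constraint at level $k$ has slack $2(a/2)^k(1+g_k)\ge2\varepsilon$. The box constraints have slack at least $1$.

Without the columns of the variables $w_0$, the matrix $\bar B_J$ is triangular, and its inverse has entries bounded by $1$. Keep the variables $w_0$ fixed and solve $B_Jx=b_J$. The residual caused by the noise is $O(N\delta L)$ in the maximum norm. By the Neumann series the system is invertible, and the coordinates and slacks change by $O(N^2\delta L)=O(\delta L^3)=o(\varepsilon)$.

(b) Without noise the system is solved by back substitution. In each chain $y_k=c_k+a\omega_{k+1}y_{k+1}$, with $y_q=c_q$, so $y_k=c_ku_k$. The $j$-th long chain gives $\lambda_j-\lambda_l=\omega_1y_1$, which has absolute value less than $1/(4l)$. Hence all $\lambda_j\ge1/(2l)$. The short chain gives $t=\omega_1y_1/2\in(-\varepsilon,\varepsilon)$.

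The same substitution shows that the inverse of the system has norm $O(N)$ with respect to the maximum norm. The noise therefore changes each unknown by $O(\delta L^3)=o(\varepsilon/m)$. Since $c_k\ge\varepsilon/(4l)$, this proves (b).

(c) The point $x^\omega$ is efficient for $\sigma_{t^\omega}$. An arbitrarily small change of the criteria makes the $N$ vectors $B_i$ $(i\in J)$, $p_1,\dots,p_l$ independent. After this change no point with $A(x)\subset J$ is weakly efficient. These points form a fixed neighbourhood of $x^\omega$ in $Z(\sigma)$. So both $F$ and $FW$ are discontinuous at $\sigma_{t^\omega}$. ⋄

On $\Gamma$ let $U_r$ be the union of the intervals $(t^\omega-r,t^\omega+r)$ over the admissible patterns. Outside $\Gamma$ put $U_r=\emptyset$.

**Lemma 4.2** *If $r\le r_0=c_0\delta/(m^2M)$, where $c_0=c_0(l)$ is small enough, then the expected length of $U_r$ is at least $cMr$.*

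Proof: *1. The case $l\ge2$.* Take admissible $\omega\ne\omega'$ and a constraint $i$ selected by $\omega$ but not by $\omega'$. Let $\zeta=\langle B_i,f\rangle$. In the system of Lemma 4.1(b), both $\zeta$ and $t$ occur only in the equation of the coordinate $f$. Hence $y^\omega$ and $t^{\omega'}$ do not depend on $\zeta$, while $t^\omega$ is affine in $\zeta$ with slope $y_i^\omega$. If $i$ has level $k$, conditioning on all other entries gives
$$\Pr\{\Gamma,\ |t^\omega-t^{\omega'}|<2r\}\le\frac{Cmr}{\delta c_k}.$$

Fix $\omega$. If $\omega'$ differs from it in a long chain, choose $i$ in a long chain at the lowest possible level $k$. At most $M2^{1-k}$ patterns $\omega'$ correspond to a given $k$. The at most $2^m$ remaining patterns differ only in the short chain. The sum of the probabilities over $\omega'$ is thus at most
$$\frac{Cmr}{\delta}\left(\sum_{k=1}^{2m}M2^{1-k}2^k+\frac{2^m}{\varepsilon}\right)\le\frac{Cm^2Mr}{\delta}\le\frac14 .$$
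Here we used $2^m/\varepsilon=\varepsilon^{-3/2}\le M$. So with probability at least $1/4$, the event $\Gamma$ holds and the interval of $\omega$ meets no other interval. Summing over $\omega$ proves the assertion.

*2. The case $l=1$.* Suppose $\Gamma$ holds, and let $s^\omega$ be the slack vector of $x^\omega$. For admissible $\omega\neq\omega'$,
$$(t^\omega-t^{\omega'})\langle f,x^\omega-x^{\omega'}\rangle=\langle y^\omega,s^{\omega'}\rangle+\langle y^{\omega'},s^\omega\rangle\ge\frac{\varepsilon^2}{4m}.$$
Order the admissible patterns by $t^\omega$. The numbers $\langle f,x^\omega\rangle$ then increase, and they lie in an interval of length $2$. There are at least $M/2$ of them, so at least $M/4-1$ consecutive gaps are at most $8/M$. The corresponding gaps between the numbers $t^\omega$ are at least $\varepsilon^2M/(32m)=\varepsilon/(32mM)>2r_0$. Hence $U_r$ has length at least $cMr$ on $\Gamma$. ⋄

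**Theorem 4.3** *For each $l\ge1$ there is a constant $C$ with the following property. For every $0<\delta<1/C$ and $r>0$ there are $N,n,R\le C\log(1/\delta)$ and a problem in $\Theta_R$ of norm at most $1$ such that, after independent centred Gaussian noise of standard deviation $\delta$ is added to all its entries,*
$$\Pr\{\sigma\in\Theta_R,\ \rho(\sigma)<r\}\ge(\log(1/\delta))^{-C}\min\{1,\ r\delta^{-(l+1/2)}\}.$$
*For $l\ge2$ the same statement holds with $\nu$ in place of $\rho$ and $l-1/2$ in place of $l+1/2$.*

Proof: Let $r\le r_0$. We have $U_r\subset[-2\varepsilon,2\varepsilon]$, and Lemma 4.1(c) gives $\rho(\sigma_\theta)<r$ for $\theta\in U_r$. By Lemma 4.2 and Fubini's theorem, some fixed $\theta\in[-2\varepsilon,2\varepsilon]$ satisfies
$$\Pr\{\Gamma,\ \rho(\sigma_\theta)<r\}\ge cMr/\varepsilon=cr\varepsilon^{-(l+1/2)} .$$
At $r=r_0$ the right side is at least $cL^{-7}$, and this bound persists for larger $r$. We take $\bar\sigma_\theta$ as the unperturbed problem.

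Both for $\bar\sigma_\theta$ and, on $\Gamma$, for $\sigma_\theta$, we have $b_i\ge c/L$, and the box constraints confine the feasible set to a ball of radius $C\sqrt L$. To normalize, choose $C_0=C_0(l)\ge\max\{1,\|\bar\sigma_\theta\|\}$, run the construction with $C_0\delta$ and $C_0r$, and divide all data by $C_0$. The problems then lie in $\Theta_R$ with $R\le CL$. This proves the first assertion.

For the second, use the construction with $l-1$ criteria and append a criterion $p_l$ with mean zero. At $\theta=t^\omega$ the rows of $B_J$ and the first $l-1$ criteria are $N$ dependent vectors. Hence some $d\ne0$ is orthogonal to all of them. After an arbitrarily small change of $p_l$ we have $\langle p_l,d\rangle\ne0$. The point $x^\omega$ is still weakly efficient, but a small step along $d$ or $-d$ gives a feasible point which dominates it. Thus $\nu(\sigma_\theta)<r$ for $\theta\in U_r$, and we conclude as before. ⋄

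In these examples $N$, $n$ and $R$ are logarithmic in $1/\delta$. So the exponents in (3) and (4) are optimal among all bounds polynomial in these parameters. In the smoothed worst case on $\Theta_R$, the coincidence of the two efficient sets is more robust than their continuity by exactly one power of the noise.

We have not treated problems without a Slater margin, problems with unbounded efficient sets, or noise on an infinite index set. It also remains open which exponents are optimal when $N$ is fixed, in particular in the range $l\ge N$ considered in [2].
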